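# The Capacity of a Sampling Pattern in Tensor Completion with Arbitrary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution Nuclear Norm Minimization (CNNM) and its inductive variant (ICNNM) complete tensors from arbitrarily located entries, but their guarantees only count the missing entries. We determine what each individual pattern allows. To every pattern we attach a *capacity* $r_*$, defined through Rudin's $\Lambda(2)$ constant of the missing set inside a window of the kernel size. Over tensors of effective convolution rank at most $r\ge8$, the best possible worst-case relative error is $\min\{1,\sqrt{r/r_*}\}$, up to factors depending only on the tensor order. CNNM attains this rate for $r\le r_*$, and it is exact up to rank proportional to $r_*$ with no coherence assumption. Even the true convolution eigenvectors and eigenvalues cannot improve the rate. A matching result holds at every level of bounded noise. We also give a training-free, SVD-free network that attains the noiseless rate with two FFTs per layer. Finally, for large kernels and a small polynomial number of random frequencies shared with the references, ICNNM with randomized null-space eigenvectors tolerates any fixed local missing rate below one. CNNM can fail there at rate one half.

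## I. Introduction

The entries lost from a data tensor are seldom a random sample. Forecasting, frame interpolation and inpainting each come with their own rigid pattern. Liu and Zhang [1] gathered these tasks under the name *tensor completion with arbitrary sampling* (TCAS).

**Definition 1.** Given the entries of $L_0\in\mathbb R^{m_1\times\cdots\times m_n}$ on an arbitrary set $\Omega$, TCAS asks whether, and under which conditions, $L_0$ can be restored.

They proposed CNNM,
$$\min_L\|\mathcal A_k(L)\|_*\quad\text{s.t.}\quad\mathcal P_\Omega(L)=\mathcal P_\Omega(L_0),\tag{1}$$
where $\mathcal A_k(L)$ is the $m\times k$ convolution matrix. To avoid the SVD, Li et al. [2] introduced ICNNM,
$$\min_L\|\mathcal A_k(L)K\|_{2,1}\quad\text{s.t.}\quad\mathcal P_\Omega(L)=\mathcal P_\Omega(L_0),\tag{2}$$
where the orthogonal matrix $K$ holds convolution eigenvectors learned from reference tensors.

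For rank $r$ and coherence $\mu$, the theorems of [1], [2] allow fewer than $k/(2\mu r)$ missing entries in the whole tensor, however these are arranged. The later guarantee in [3], for a reflective variant, assumes random sampling and incoherence. These results do not say which patterns can be completed, whether either program is the best one for a given pattern, or how much the references are worth. Our contributions are as follows.

- For every pattern, kernel size and noise level, we determine the minimax error over approximately low-rank tensors, up to factors depending only on the order $n$. CNNM attains it, and so does ICNNM when its spectral correlation coefficient is bounded.
- We show that learned eigenvectors cannot improve this worst case. For sufficiently sparse random spectra shared with the references, however, they allow exact recovery at any fixed positive local sampling rate.
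- We attain the noiseless rate with an unfolded network that uses no SVD and no references. A layer costs $O(m\log m)$, against $O(mk^2)$ for an iteration in [2].

The closest earlier work concerns the full kernel $k=m$, where CNNM is Fourier $\ell_1$ minimization. There, $\Lambda(p)$ inequalities for the missing set are used as sufficient conditions in [4]. The equivalence between stable recovery and an $\ell_1/\ell_2$ inequality on the null space is due to [5], [6], so the noiseless full-kernel case is essentially known. The relation between such Fourier ratios and the effective rank of Hankel matrices is studied in [7], and sufficient conditions in terms of local density go back to [8]. The new point here is a two-sided *localization principle*. For any kernel, the null space inequality for the $m\times k$ convolution matrix reduces to a scalar inequality in a single window, with no loss in $m/k$ and no logarithm.

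## II. Notations and Preliminaries

### A. Summary of Main Notations

Tensors are functions on $G=\prod_i\mathbb Z_{m_i}$, and $m=|G|$. Targets are real. The kernel box is $B=\prod_i\{0,\dots,k_i-1\}$, where $k_i\le m_i$ and $k=|B|$. A *window* is a translate $x+B$. We assume that $m>2^n$ and that at least one entry is missing. The letters $c_n,C_n$ denote positive constants that depend only on $n$ and may change from line to line.

Put $e(t)=\exp(2\pi\mathrm it)$. For $f:B\to\mathbb C$, let
$$\hat f(\theta)=\sum_{s\in B}f(s)e(-\theta\cdot s),\qquad\|\hat f\|_1=\int_{[0,1]^n}|\hat f(\theta)|\,d\theta .$$
A tensor is expanded as $L(x)=\sum_\theta\tilde L(\theta)e(\theta\cdot x)$ over the *frequency grid* $\theta_i\in\{0,1/m_i,\dots,1-1/m_i\}$. Its *spectrum* is the support of $\tilde L$.

### B. Convolution Matrix and Convolution Eigenvalues

We write $\mathcal A=\mathcal A_k$, so that $[\mathcal A(L)]_{x,s}=L(x-s)$ for $x\in G$ and $s\in B$. With $v(\theta)=k^{-1/2}(e(\theta\cdot s))_{s\in B}$,
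$$\mathcal A(L)^*\mathcal A(L)=mk\sum_\theta|\tilde L(\theta)|^2v(\theta)v(\theta)^*,\qquad\|\mathcal A(L)\|_F=\sqrt k\,\|L\|_F.\tag{3}$$
The convolution eigenvalues $\sigma_1(L)\ge\sigma_2(L)\ge\cdots$ and convolution eigenvectors are the singular values and right singular vectors of $\mathcal A(L)$. The *effective convolution rank*
$$r_e(L)=\|\mathcal A(L)\|_*^2/\|\mathcal A(L)\|_F^2$$
never exceeds the convolution rank, which is the rank of $\mathcal A(L)$.

Let $K=[\kappa_1,\dots,\kappa_k]$ be orthogonal. Following [2], the numbers $\|\mathcal A(L_0)\kappa_i\|_2$ are the *relative* convolution eigenvalues, and $\|\mathcal A(L_0)K\|_{2,1}$ is their sum. The spectral correlation coefficient is $\alpha_K(L_0)=\|\mathcal A(L_0)KD\|$, where the diagonal matrix $D$ normalizes the nonzero columns. We set $\alpha_K(0)=1$, so that always $\alpha_K\ge1$.

### C. A Common Treatment of the Two Programs

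Let $N$ denote the objective of (1) or (2).

- For CNNM, put $\alpha=1$ and $\tau_r=\sum_{i>r}\sigma_i(L_0)$.
- For ICNNM, put $\alpha=\alpha_K(L_0)$, and let $\tau_r$ be the sum of all but the $r$ largest relative convolution eigenvalues.

In both cases,
$$\|\mathcal A(L)\|_*\le N(L),\qquad N(L_0)\le\alpha\|\mathcal A(L_0)\|_*.\tag{4}$$
For ICNNM, the second inequality follows from $N(L_0)=\langle\mathcal A(L_0)K,\mathcal A(L_0)KD\rangle$. Moreover,
$$N(L_0+\Delta)-N(L_0)\ge\|\mathcal A(\Delta)\|_*-2\min\{\sqrt{rk}\,\|\Delta\|_F,\ r\|\mathcal A(\Delta)\|\}-2\tau_r.\tag{5}$$
For ICNNM, apply the triangle inequality separately to the $r$ largest columns of $\mathcal A(L_0)K$ and to the rest. For CNNM, split in the same way the sum in Mirsky's inequality $\|X+Y\|_*\ge\sum_i|\sigma_i(X)-\sigma_i(Y)|$ for singular values [9].

## III. Methods and Analysis

### A. Recovery Conditions

For $E\subset B$, let $\Lambda(E)$ be the least constant such that $\|f\|_2\le\Lambda(E)\|\hat f\|_1$ for all $f$ supported on $E$. This is Rudin's $\Lambda(2)$ constant [10].

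**Definition 2.** Let $E_x=\{s\in B:x+s\notin\Omega\}$ and $\Lambda=\max_x\Lambda(E_x)$. The *capacity* of $\Omega$ is
$$r_*=k/\Lambda^2 .$$
For $a,\epsilon>0$, the *local modulus* of $\Omega$ is
$$\omega(a,\epsilon)=\max_x\ \max\{\|f\|_2:\ f:B\to\mathbb C,\ \|\hat f\|_1\le a,\ \|f1_{B\setminus E_x}\|_2\le\epsilon\}.$$

Neither quantity involves the target, and both look at one window at a time. We have $1\le r_*\le k$ and $\Lambda a\le\omega(a,\epsilon)\le\Lambda a+(\Lambda+1)\epsilon$. Section V evaluates $r_*$ for concrete patterns.

### B. Main Results

**Theorem 1 (Noiseless).** *Let $\Omega$ be arbitrary. Let $\bar L$ solve (1), or solve (2) with any orthogonal $K$.*

*(a) For every $L_0\neq0$,*
$$\|\bar L-L_0\|_F\le6^{n/2}(1+\alpha)\sqrt{r_e(L_0)/r_*}\;\|L_0\|_F.$$

*(b) For every integer $0\le r\le r_*/(16\cdot6^n)$,*
$$\|\bar L-L_0\|_F\le4\cdot6^{n/2}\,\tau_r/\sqrt{kr_*}.$$
*In particular, $L_0$ is the unique solution if $\tau_r=0$.*

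*(c) For every $r\ge8$ there are two tensors of effective convolution rank at most $r$ with the same observed entries, convolution eigenvectors and convolution eigenvalues, such that every estimate has relative error at least*
$$2^{-n-2}\min\{1,\sqrt{r/r_*}\}$$
*for one of them.*

The zero estimate has relative error one, so (a) and (c) determine the minimax error for every pattern. Accurate completion of all tensors of effective rank $r$ is possible if $r\ll r_*$, and only then.

Part (a) holds for any mismatch between $K$ and the target. By comparison, the condition of [2] permits no missing entry once half of the relative convolution eigenvalues are nonzero. Note that (c) concerns effective rank. It does not exclude exact recovery of strictly low-rank tensors beyond $r_*$.

With noisy data $\mathcal P_\Omega(M)$, the programs become
$$\min_LN(L)\quad\text{s.t.}\quad\|\mathcal P_\Omega(L-M)\|_F\le\epsilon.\tag{6}$$

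**Theorem 2 (Noisy).** *Let $a,\epsilon>0$, suppose that $\|\mathcal P_\Omega(M-L_0)\|_F\le\epsilon$, and let $\bar L$ solve (6).*

*(a) If $\|\mathcal A(L_0)\|_*\le ka$, then $\|\bar L-L_0\|_F\le(1+\alpha)\sqrt{6^n+1}\;\omega(a,\epsilon)$.*

*(b) For $r$ as in Theorem 1(b), $\|\bar L-L_0\|_F\le C_n(\tau_r/\sqrt{kr_*}+\Lambda\epsilon)$.*

*(c) Over the targets and noises allowed in (a), every method has worst-case error at least $2^{-n-1/2}\omega(a,\epsilon)$, even if it is given $\mathcal A(L_0)^T\mathcal A(L_0)$.*

### C. Learning Convolution Eigenvectors

The pairs in Theorem 1(c) are tailored to the pattern. For typical spectra, references do help.

Draw $\theta_1,\dots,\theta_r$ independently and uniformly from the frequency grid, and let $S=\{\pm\theta_j\}$. Take any real reference tensors whose spectra have union $S$. Learn $K$ as in [2], from the right singular vectors of their stacked convolution matrices. That rule leaves the basis of the null space unspecified, and we choose it uniformly at random.

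**Theorem 3.** *For every $n$ and $\rho\in(0,1)$ there are $c,k_0>0$ with the following property. If $k\ge k_0$, $r\le k^c$ and $m\le\exp(ck)$, then with probability at least $1-k^{-1/4}$, program (2) has the unique solution $L_0$ simultaneously for*

- *every $L_0$ with spectrum in $S$, and*
- *every $\Omega$ that contains at least $\rho k$ entries of each window.*

The pattern may be chosen after seeing $L_0$ and $K$. CNNM has no such guarantee even at $\rho=1/2$. Indeed, let $m_1,k_1$ be even and observe the entries with $x_1$ even. Then $L_0(x)$ and $(-1)^{x_1}L_0(x)$ have the same observations and the same convolution eigenvalues.

### D. Optimization Algorithm

For $c\in B$, let $\Pi_c$ be the orthogonal projection onto the frequency cell $\prod_i[c_i/k_i,(c_i+1)/k_i)$. It is a convolution with a fixed filter of full size. For complex tensors define
$$g(L)=\sum_c\|\Pi_cL\|_F,\qquad\mathcal T_\gamma(Y)=\mathcal P_\Omega(M)+\mathcal P_\Omega^\perp\sum_c\Big(1-\frac{\gamma}{\|\Pi_cY\|_F}\Big)_+\Pi_cY,$$
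where terms with $\Pi_cY=0$ are zero. The layer $\mathcal T_\gamma$ costs two FFTs and $O(m)$ further operations.

Start from $L^{(0)}=\mathcal P_\Omega(M)$. In stage $j=0,\dots,J-1$, set $\gamma=2^{-j}g(L^{(0)})/(4k)$, $X_0=Y_1=L^{(j)}$ and $t_1=1$. Run $T$ layers,
$$X_i=\mathcal T_\gamma(Y_i),\qquad t_{i+1}=\frac{1+\sqrt{1+4t_i^2}}2,\qquad Y_{i+1}=X_i+\frac{t_i-1}{t_{i+1}}(X_i-X_{i-1}),$$
and set $L^{(j+1)}=X_T$. The output $\bar L$ is the real part of the $L^{(j)}$, $0\le j\le J$, with the smallest value of $g$.

**Theorem 4.** *Suppose that $\|\mathcal P_\Omega(M-L_0)\|_F\le\epsilon$, $T\ge C_n\Lambda$ and $0\le r\le c_nr_*$. Then*
$$\|\bar L-L_0\|_F\le C_n\Big(\frac{\sum_{i>r}\sigma_i(L_0)}{\sqrt{kr_*}}+\Lambda\epsilon+2^{-J}\Lambda\|\mathcal P_\Omega(M)\|_F\Big).$$

With $\epsilon=0$, the case $r=0$ gives the rate of Theorem 1(a), and general $r$ gives that of Theorem 1(b). Reaching these bounds up to relative accuracy $\delta$ takes $O_n(\Lambda\,m\log m\,\log(2\Lambda/\delta))$ operations in total, and $\Lambda\le\sqrt k$ always.

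## IV. Mathematical Proof

We first establish the localization principle, from which Theorems 1 and 2 follow.

### A. Proof to Theorem 1

**Lemma 5 (Localization).**

*(i) For every complex tensor $\Delta$ there are functions $f_x(s)=\psi(s)\Delta(x+s)$ on $B$, with $\|\psi\|_2=1$, such that*
$$\sum_{x\in G}\|\hat f_x\|_1^2\le6^n\|\mathcal A(\Delta)\|_*^2/k^2 .$$

*(ii) If the tensor $F$ is obtained by placing $f:B\to\mathbb C$ in a window, then $\|\mathcal A(F)\|_*\le2^nk\|\hat f\|_1$.*

*Proof.* (i) Let $Q,Q'$ be the boxes based at the origin with sides $p_i=\lceil k_i/2\rceil$ and $q_i=k_i+1-p_i\ge p_i$. Then $Q+Q'=B$. Put
$$H=[\Delta(y+s)]_{y\in G,\,s\in Q'},\qquad H_x=[\Delta(x+u+s)]_{u\in Q,\,s\in Q'}.$$
Up to permutations of rows and columns, $H$ is a column submatrix of $\mathcal A(\Delta)$. Also $\sum_xH_x^*H_x=|Q|H^*H$.

Let $(\kappa_i)$ be an orthonormal eigenbasis of $H^*H$. Minkowski's inequality gives
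$$|Q|^{1/2}\|H\|_*=\sum_i\Big(\sum_x\|H_x\kappa_i\|_2^2\Big)^{1/2}\ge\Big(\sum_x\Big(\sum_i\|H_x\kappa_i\|_2\Big)^2\Big)^{1/2}\ge\Big(\sum_x\|H_x\|_*^2\Big)^{1/2}.\tag{7}$$

Let $\psi_0=1_Q*1_{Q'}$. The transform of $\psi_0(\cdot)\Delta(x+\cdot)$ is $\sum_{u,s}[H_x]_{u,s}e(-\theta\cdot(u+s))$. For a rank-one matrix $yz^T$ in place of $H_x$, this sum is $\hat y\hat z$, whose $L^1$ norm is at most $\|y\|_2\|z\|_2$. By the SVD of $H_x$, the transform has $L^1$ norm at most $\|H_x\|_*$.

Finally,
$$\|\psi_0\|_2^2=\prod_i\Big(p_i^2q_i-\frac{p_i(p_i^2-1)}3\Big)\ge\prod_i\frac23p_i^2q_i\ge6^{-n}|Q|k^2.\tag{8}$$
Take $\psi=\psi_0/\|\psi_0\|_2$ and combine (7) with (8).

(ii) By translation, assume that the window is $B$, and extend $f$ by zero to $\mathbb Z^n$. Then $[\mathcal A(F)]_{y,s}=\sum_zf(z-s)$, summed over the $z\in B+B$ that reduce to $y$ in $G$. Fourier inversion yields
$$\mathcal A(F)=\sqrt k\int\hat f(\theta)\,u_\theta\,v(\theta)^*\,d\theta,\qquad u_\theta(y)=\sum_ze(\theta\cdot z).$$
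Each $y$ has at most $2^n$ preimages $z$, and $|B+B|\le2^nk$. Hence $\|u_\theta\|_2^2\le4^nk$, which proves (ii). ∎

If $\mathcal P_\Omega(\Delta)=0$, then $f_x$ is supported on $E_x$. Since $\sum_x\|f_x\|_2^2=\|\Delta\|_F^2$, Lemma 5(i) gives
$$\|\mathcal A(\Delta)\|_*\ge6^{-n/2}\sqrt{kr_*}\,\|\Delta\|_F\qquad\text{whenever }\mathcal P_\Omega(\Delta)=0.\tag{9}$$

Now let $\Delta=\bar L-L_0$, so that $N(L_0+\Delta)\le N(L_0)$.

*Part (a).* By (4),
$$\|\mathcal A(\Delta)\|_*\le(1+\alpha)\|\mathcal A(L_0)\|_*=(1+\alpha)\sqrt{k\,r_e(L_0)}\,\|L_0\|_F.$$
Apply (9).

*Part (b).* The bound on $r$ says that $2\sqrt{rk}\le\frac126^{-n/2}\sqrt{kr_*}$. Thus (5) and (9) give $\frac126^{-n/2}\sqrt{kr_*}\,\|\Delta\|_F\le2\tau_r$.

*Part (c).* Take a function that attains $\Lambda$. Its real or imaginary part keeps at least $2^{-1/2}$ of its $\ell_2$ norm, and passing to that part does not increase $\|\hat f\|_1$. By Lemma 5(ii), there is a real tensor $F$ with
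$$\mathcal P_\Omega(F)=0,\qquad\|F\|_F=1,\qquad\|\mathcal A(F)\|_*\le2^{n+1/2}\sqrt{kr_*}.$$

Since $m>2^n$, some grid frequency satisfies $\theta\ne-\theta$ modulo one. Choose a phase so that the unit-norm cosine $W$ of frequency $\theta$ is orthogonal to $F$. Put
$$L_\pm=W\pm tF,\qquad t=\min\{1,\,2^{-n-3/2}\sqrt{r/r_*}\}.$$

These tensors agree on $\Omega$. Orthogonality means that $\mathrm{Re}\,\tilde W(\theta)\overline{\tilde F(\theta)}=0$, so $|\tilde L_+|=|\tilde L_-|$ at every frequency. By (3), their convolution eigenvectors and eigenvalues coincide.

As $W$ has convolution rank at most two and $r\ge8$,
$$\|\mathcal A(L_\pm)\|_*\le\sqrt{2k}+\sqrt{rk}/2\le\sqrt{rk}.$$
Since $1\le\|L_\pm\|_F\le\sqrt2$, we get $r_e(L_\pm)\le r$. Every estimate is at distance at least $t$ from one of $L_\pm$, so its relative error there is at least $t/\sqrt2$. ∎

### B. Proof to Theorem 2

*Part (a).* By homogeneity, every $f:B\to\mathbb C$ and every $x$ satisfy
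$$\|f\|_2^2\le\omega(a,\epsilon)^2\big(\|\hat f\|_1^2/a^2+\|f1_{B\setminus E_x}\|_2^2/\epsilon^2\big).$$
Apply this to the functions $f_x$ of Lemma 5(i) for $\Delta=\bar L-L_0$, and sum over $x$:
$$\|\Delta\|_F^2\le\omega(a,\epsilon)^2\Big(\frac{6^n\|\mathcal A(\Delta)\|_*^2}{k^2a^2}+\frac{\|\mathcal P_\Omega(\Delta)\|_F^2}{\epsilon^2}\Big).$$
Here $\|\mathcal A(\Delta)\|_*\le(1+\alpha)ka$ by (4), and $\|\mathcal P_\Omega(\Delta)\|_F\le2\epsilon\le(1+\alpha)\epsilon$.

*Part (b).* Every tensor satisfies $\|\mathcal A(X)\|_*\le k\|X\|_F$. Applying (9) to $\mathcal P_\Omega^\perp(\Delta)$ therefore gives
$$\|\mathcal A(\Delta)\|_*\ge6^{-n/2}\sqrt{kr_*}\,\|\Delta\|_F-4k\epsilon.$$
Insert this in (5) as before, and use $k/\sqrt{kr_*}=\Lambda$.

*Part (c).* Take a function that attains $\omega(a,\epsilon)$. Keep the larger of its real and imaginary parts, multiply it by $2^{-n}$, and place it in its window. By Lemma 5(ii), the resulting tensor $F$ satisfies
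$$\|\mathcal A(F)\|_*\le ka,\qquad\|\mathcal P_\Omega(F)\|_F\le\epsilon,\qquad\|F\|_F\ge2^{-n-1/2}\omega(a,\epsilon).$$
The targets $\pm F$ have the same Gram matrix, and both are consistent with $M=0$. ∎

### C. Proof to Theorem 3

Let $V$ be the span of $\{v(\theta):\theta\in S\}$, and let $P$ be the orthogonal projection onto $V^\perp$. Since $S$ is symmetric, $P$ is real. By (3), $K=[K_1,K_2]$, where $K_1$ spans $V$ and has at most $2r$ columns, and $K_2$ is a uniformly random orthonormal basis of $V^\perp$.

**Step 1: a small-ball bound from finitely many moments.** Consider the variables $Y=\sum_jb_j\sqrt2\cos(2\pi U_j)$, where $\sum_jb_j^2=1$ and the $U_j$ are independent and uniform on $[0,1]$. They are uniformly subgaussian.

They also satisfy $\mathbb P(|Y|\le t)\le Ct^{1/3}$ for $0<t<1$, with $C$ absolute. If some $|b_j|\ge t^{1/3}$, condition on the other terms and use that the arcsine law gives mass $O(\sqrt h)$ to an interval of length $h$. Otherwise use the Berry–Esseen theorem. Fix $t=t(\rho)$ such that $\mathbb P(|Y|<2t)\le\rho/4$ for all such $Y$.

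We claim that there is an integer $D\ge2$ with the following property. If the first $D$ moments of a variable $X$ are within $1/D$ of those of some $Y$, then $\mathbb P(|X|\le t)\le\rho/2$.

Suppose not, and take counterexamples $(X_D,Y_D)$. Along a subsequence, $Y_D$ converges in law and in all moments to a subgaussian variable $Y_\infty$. This variable is determined by its moments, so $X_D\to Y_\infty$ in law as well. The portmanteau theorem then gives
$$\rho/2\le\mathbb P(|Y_\infty|\le t)\le\mathbb P(|Y_\infty|<2t)\le\rho/4,$$
a contradiction.

**Step 2: vectors in $V$ are visible on every dense set.** Let $l\in\mathbb Z^r$ be nonzero with $\|l\|_1\le D$. The frequency $\vartheta=\sum_jl_j\theta_j$ takes each grid value with probability at most $D^n/m$. Hence
$$\mathbb E\Big|\frac1k\sum_{s\in B}e(\vartheta\cdot s)\Big|^2\le\frac{D^n}k.$$
Except with probability $(2r+1)^DD^nk^{-1/2}$, all these averages have modulus at most $k^{-1/4}$. Assume this event, and take $c\le1/(5D)$.

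After scaling, a nonzero real $f\in V$ has the form $f(s)=\sum_jb_j\sqrt2\cos(2\pi\theta_j\cdot s+\varphi_j)$ with $\sum_jb_j^2=1$. Expand its powers in exponentials and average over $s\in B$. The terms with $l=0$ give the moments of $Y$. For each of the first $D$ moments, the remaining terms total at most $(2r)^{D/2}k^{-1/4}$, which is at most $1/D$ for large $k$.

By Step 1, $|f|>t$ outside a set of at most $\rho k/2$ points. Also $\|f\|_2^2\le2k$. Thus any set of at least $\rho k$ points carries at least the fraction $\beta=\rho t^2/4$ of $\|f\|_2^2$.

Let $\Delta$ be real with $\mathcal P_\Omega(\Delta)=0$. Each row $z$ of $\mathcal A(\Delta)$ has at least $\rho k$ zeros. For $f=z-Pz$ we get $\|f\|_2^2=\langle z,f\rangle\le\sqrt{1-\beta}\,\|z\|_2\|f\|_2$. So $\|Pz\|_2^2\ge\beta\|z\|_2^2$, and
$$\|\mathcal A(\Delta)P\|_F\ge\sqrt\beta\,\|\mathcal A(\Delta)\|_F.\tag{10}$$

**Step 3: the random null-space basis.** Let $d=\dim V^\perp\ge k/2$. On the unit sphere of $\mathbb R^d$, the $\ell_1$ norm is $\sqrt d$-Lipschitz and has mean at least $\sqrt{2d/\pi}$. By concentration on the sphere, it is at least $\sqrt d/2$ except with probability $2\exp(-c'd)$, where $c'$ is absolute.

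Apply this to the larger of the real and imaginary parts of $Pv(\theta)$, for each of the $m$ grid frequencies. Except with probability $2m\exp(-c'k/2)$,
$$\|K_2^Tv(\theta)\|_1\ge\tfrac14\sqrt k\,\|Pv(\theta)\|_2\quad\text{for all grid frequencies }\theta.$$
By (3) and Minkowski's inequality, every $\Delta$ then satisfies
$$\|\mathcal A(\Delta)K_2\|_{2,1}\ge\Big(mk\sum_\theta|\tilde\Delta(\theta)|^2\|K_2^Tv(\theta)\|_1^2\Big)^{1/2}\ge\tfrac14\sqrt k\,\|\mathcal A(\Delta)P\|_F.$$

Since $\mathcal A(L_0)K_2=0$, this and (10) give, for every feasible perturbation,
$$N(L_0+\Delta)-N(L_0)\ge\|\mathcal A(\Delta)K_2\|_{2,1}-\|\mathcal A(\Delta)K_1\|_{2,1}\ge\big(\tfrac14\sqrt{\beta k}-\sqrt{2r}\big)\|\mathcal A(\Delta)\|_F.$$
For small $c$ and large $k_0$, the bracket is positive and the two failure probabilities total at most $k^{-1/4}$. ∎

### D. Proof to Theorem 4

The next lemma is a discrete counterpart of the Birman–Solomyak trace-class criterion (see [11, Ch. 4]). We need its lower bound for each singular value separately.

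**Lemma 6.** *Let $a_1\ge\dots\ge a_k$ be the numbers $\|\Pi_cL\|_F$ in decreasing order. There is an integer $d$, depending only on $n$, such that*
$$\|\mathcal A(L)\|_*\le C_n\sqrt k\,g(L),\qquad\sigma_i(L)\ge c_n\sqrt k\,a_{d(i-1)+1}\quad\text{whenever }d(i-1)<k.$$

*Proof.* Let $\xi_c$ be the centre of cell $c$. For $\theta$ in this cell, expand $e(-(\theta-\xi_c)\cdot s)$ as a power series in the products $k_j(\theta-\xi_c)_j\cdot(s_j/k_j)$. The two factors have modulus at most $1/2$ and $1$. This writes $\mathcal A(\Pi_cL)$ as a sum of rank-one matrices indexed by multi-indices $\nu$, with norms at most $\pi^{|\nu|}\sqrt k\,\|\Pi_cL\|_F/\nu!$. Summing over $\nu$ and $c$ proves the first inequality.

For the second, fix a large integer $w$ depending on $n$. Colour each cycle $\mathbb Z_{k_j}$ with at most $2w$ colours, so that distinct points of the same colour are at least $w$ apart. If $k_j<2w$, use distinct colours. Otherwise cut the cycle into arcs with lengths in $[w,2w)$ and colour by position in the arc. The product colouring of the cells uses at most $d=(2w)^n$ colours.

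Among the $d(i-1)+1$ cells of largest norm, choose a set $I$ of $i$ cells of one colour. We may assume that their norms are nonzero.

With $Q$ as in Lemma 5, let $\Phi=|\widehat{1_Q}|^2/|Q|^2$ and $s_0=(p_j-1)_j$. There are filters $u_c$ supported on $B$ with $\hat u_c(\theta)=e(-\theta\cdot s_0)\Phi(\theta-\xi_c)$. Let $U=[u_c]_{c\in I}$. Since $\sum_{c\in B}\Phi(\theta-\xi_c)=k/|Q|$ and $\int\Phi=1/|Q|$, Parseval's identity and Cauchy–Schwarz give
$$\|U\|^2\le k/|Q|^2\le4^n/k.$$

Let $Z$ have the orthonormal columns $(\Pi_cL)(\cdot-s_0)/\|\Pi_cL\|_F$, $c\in I$. Then
$$Z^*\mathcal A(L)U=\mathrm{diag}(\|\Pi_cL\|_F)\,\Gamma,$$
where $\Gamma_{cc'}$ is the average of $\Phi(\theta-\xi_{c'})$ over cell $c$ with weights $|\tilde L(\theta)|^2$.

The usual bounds for the Fejér kernel give $\Gamma_{cc}\ge(2/\pi)^{2n}$. They also give $\Gamma_{cc'}\le\prod_{j:\,c_j\ne c_j'}4/l_j^2$, where $l_j$ is the cyclic distance from $c_j$ to $c'_j$. So the off-diagonal row and column sums of $\Gamma$ are at most $(1+14/w^2)^n-1$. For large $w$, the Schur test shows that $\sigma_{\min}(\Gamma)\ge\frac12(2/\pi)^{2n}$. Finally, $\sigma_i(L)\|U\|\ge a_{d(i-1)+1}\sigma_{\min}(\Gamma)$. ∎

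The rest of the proof is the smoothing and restart scheme of [12], [13], which was unrolled into networks for compressed sensing in [14].

We may assume that $\epsilon=0$. Indeed, replacing $L_0$ by $L_0+\mathcal P_\Omega(M-L_0)$ moves it by at most $\epsilon$ and changes its singular value tail by at most $k\epsilon$.

Apply Lemma 6 to $L_0$. Grouping the $a_j$ in blocks of length $d$ gives
$$R_*:=2\sum_{j>dr}a_j\le C_nk^{-1/2}\sum_{i>r}\sigma_i(L_0).$$
By (9) and Lemma 6, $g(\Delta)\ge2\lambda\|\Delta\|_F$ whenever $\mathcal P_\Omega(\Delta)=0$, where $\lambda=c_n\sqrt{r_*}$. The assumption on $r$ ensures that $2\sqrt{dr}\le\lambda$. Splitting off the $dr$ largest cells of $L_0$, as in (5), we obtain for every feasible $L$
$$\lambda\|L-L_0\|_F\le g(L)-g(L_0)+R_*.\tag{11}$$

Let $g_\gamma(L)=\sum_ch_\gamma(\|\Pi_cL\|_F)$, where $h_\gamma(t)=t^2/(2\gamma)$ for $t\le\gamma$ and $h_\gamma(t)=t-\gamma/2$ otherwise. This function is convex, its gradient is $1/\gamma$-Lipschitz, and $g-k\gamma/2\le g_\gamma\le g$. The layer $\mathcal T_\gamma$ is its projected gradient step with step size $\gamma$. If $L_\gamma$ minimizes $g_\gamma$ over the feasible set, then [15, Theorem 4.4] states that
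$$g_\gamma(X_T)-g_\gamma(L_\gamma)\le\frac{2\|X_0-L_\gamma\|_F^2}{\gamma(T+1)^2}.\tag{12}$$

Put $R_j=2^{-j}g(L^{(0)})$. If $R_0=0$, then (11) already proves the theorem. Otherwise suppose that $g(L^{(j)})\le g(L_0)+R_j$, which holds for $j=0$, and that $R_j\ge R_*$.

Stage $j$ has $k\gamma/2=R_j/8$, so $g(L_\gamma)\le g(L_0)+R_j/8$. Two applications of (11) give $\|L^{(j)}-L_\gamma\|_F\le4R_j/\lambda$. Then (12) yields
$$g(L^{(j+1)})-g(L_0)\le\frac{R_j}8+\frac{128kR_j}{\lambda^2T^2}\le R_{j+1},$$
provided that $T\ge19\sqrt k/\lambda=C_n\Lambda$.

The induction continues until $j=J$ or $R_j<R_*$. So the smallest value of $g$ among the stage outputs is at most $g(L_0)+\max\{R_J,R_*\}$. By (11), $\|\bar L-L_0\|_F\le(2R_*+R_J)/\lambda$. It remains to note that $R_J\le2^{-J}\sqrt k\,\|\mathcal P_\Omega(M)\|_F$. ∎

## V. Examples

We report no numerical experiments, and instead evaluate the capacity of several patterns. Let $s_\Omega=\max_x|E_x|$ be the largest number of missing entries in a window.

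### A. Few Missing Entries per Window

If $f$ is supported on $E$, then $\|f\|_2\le\sqrt{|E|}\,\|f\|_\infty\le\sqrt{|E|}\,\|\hat f\|_1$. Hence $r_*\ge k/s_\Omega$.

In this case the factor $6^n$ can be avoided. If $\mathcal P_\Omega(\Delta)=0$, each row of $\mathcal A(\Delta)$ has at most $s_\Omega$ nonzero entries, and each column has norm $\|\Delta\|_F$. Cauchy–Schwarz in each row gives $\|\mathcal A(\Delta)\|\le\sqrt{s_\Omega}\,\|\Delta\|_F$. Consequently $\|\mathcal A(\Delta)\|_*\ge k\|\Delta\|_F/\sqrt{s_\Omega}$.

By (5), both programs are exact whenever $\tau_r=0$ and $2rs_\Omega<k$. This contains the noiseless theorems of [1] and [2], without their coherence parameters and with a count per window in place of the total count.

### B. Missing Blocks and Frames

Suppose that some $E_x$ contains a box of volume $b$. Testing with the function $\psi_0$ for that box and using (8) gives $\Lambda^2\ge b/3^n$. Hence predicting $h\le k_n$ consecutive frames has capacity
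$$k_n/h\le r_*\le3^nk_n/h,$$
whatever the spatial kernel size.

Dilating a coordinate of $E$ does not change $\Lambda(E)$. So when every other frame is missing, $r_*\le C_n$. Low effective rank alone therefore cannot account for successful frame interpolation. Theorem 3 describes a setting in which references supply the missing information.

### C. Arrangement Matters

Suppose that each $E_x$ is a Sidon set, meaning that its pairwise sums are distinct. Then $\|\hat f\|_4^4\le2\|f\|_2^4$, and Hölder's inequality gives $r_*\ge k/2$. For $n=1$, such a set can have about $\sqrt k$ points. A single block of the same size has capacity only of order $\sqrt k$.

### D. Mostly Missing Entries

Let $\eta$ be the maximum over $x$ of the values of the convex programs
$$\max\Big\{\mathrm{Re}\sum_sf(s):\ \operatorname{supp}f\subset E_x,\ \|\hat f\|_1\le1\Big\}.$$
Modulation preserves supports, so $\|\hat f\|_\infty\le\eta\|\hat f\|_1$ for $f$ supported on $E_x$. It follows that $\Lambda^2\le\eta\le\Lambda\sqrt k$, that is,
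$$k/\eta\le r_*\le(k/\eta)^2.$$
Thus convex programming determines the capacity of any pattern up to a square.

If $u=1$ on $E_x$, then $f=fu$ shows that the program for $x$ has value at most $\|\hat u\|_\infty$. For example, let $n=1$, let $k$ be a prime dividing $m$, and let $d\ge2$ divide $k-1$. Observe only the indices that are nonzero $d$th powers modulo $k$, and take $u=1_B-d\,1_{B\setminus E_x}$.

Apart from one entry, $-u$ is a sum of $d-1$ shifted nontrivial multiplicative characters. Expanding these by Gauss sums, as in the Pólya–Vinogradov inequality, gives $\|\hat u\|_\infty=O(d\sqrt k\log k)$. This deterministic pattern observes less than a fraction $1/d$ of the entries, yet $r_*\ge c_1\sqrt k/(d\log k)$.

## VI. Conclusion and Future Work

For tensors of fixed order and low effective convolution rank, the worst-case difficulty of TCAS is governed by one local quantity, the capacity of the pattern. CNNM and a training-free FFT network are both optimal for every pattern, up to constants. Learned eigenvectors leave this worst case unchanged, while for sparse random spectra they allow any fixed positive local sampling rate.

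Three questions remain open. Our constants grow exponentially with $n$, or faster, and we do not know whether this is necessary. The pattern-by-pattern threshold for exact recovery of strictly low-rank tensors is bounded here only from below. The exponent in Theorem 3 is not explicit, and its best value is unknown.
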